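\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\Csep}{C_{\mathrm{sep}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\tp}{\tilde\psi}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Learning Mixtures of Linear Experts\\ Without a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
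Candocia, Varma and Davenport proved that population gradient EM with $n\gtrsim m\log m$ components learns a Gaussian-gated mixture of $m$ linear experts in $\R^d$. Their theorem needs a least-squares warm start and gate separation of order $\sqrt{nd}$, and it reaches loss $\eps\ge e^{-cdn}$ in order $\eps^{-3}$ iterations. We show that the same iteration reaches every $\eps>0$ in order $\eps^{-1/2}$ iterations, with a step size independent of $\eps$. The experts may start from arbitrary vectors, each corrected by a single labeled sample. For bounded expert norms, separation $\sqrt d$ suffices up to logarithmic terms. We also prove an $\eps^{-3/4}$ bound when the inner optimization of the mixing weights is replaced by one ordinary EM update. Finally, we show that uncorrected Gaussian experts can cause the router to collapse, however large the separation is.
\end{abstract}

\section{Introduction}

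A mixture of experts (MoE) makes a prediction by letting a gate distribute each input among several simple models \citep{jacobs}. In practice the gate and the experts are trained together, starting from parameters that carry almost no information about the target. This is hard to analyze because routing depends on the residuals. An expert that happens to fit a distant cluster can take that cluster's data, and an expert without data stops learning.

\citet{cvd} gave a global guarantee for joint likelihood training of Gaussian gates and linear experts. They avoid the competition between experts by a windowed least-squares fit. If the true gate centers are $\Delta$ apart, this fit puts every expert within $e^{-\Omega(\Delta^2)}$ of its target before training begins. Their proof then keeps the expert error below a multiple of the target accuracy $\eps$, which forces a step size of order $\eps^2$. They ask whether the warm start can be removed and whether the condition $\Delta\gtrsim\sqrt{nd}$ can be relaxed.

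In this paper we answer both questions and improve the rate. Our main result (Theorem~\ref{thm:main}) lets the experts start at distance of order $\Delta$ from their targets, up to a logarithmic factor. It also requires the \emph{mean} residual of each expert on its own cluster to be at most $\Delta/30$, which one labeled sample per expert can arrange.

We make four contributions; Table~\ref{tab} compares them with earlier guarantees.
\begin{itemize}
\item \textbf{No warm start.} Gradient EM learns the experts from a cold start (Lemma~\ref{lem:init}). The condition on mean residuals cannot simply be dropped (Proposition~\ref{prop:collapse}).
\item \textbf{Separation $\sqrt d$ in place of $\sqrt{nd}$.} There is no restriction relating $d$ to $n$. To our knowledge, convergence to zero loss at this separation is new even for over-parameterized gradient EM on Gaussian mixtures.
\item \textbf{Rate $1/t^2$ at every accuracy}, together with recovery of the mixing measure.
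\item \textbf{Ordinary EM weights.} With one E-step per iteration and no inner solver, the rate is $t^{-4/3}$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
 & model and start & separation & weight update & accuracy & iterations\\
\midrule
\citet{cvd} & MoE, warm & $\sqrt{nd}$ & near-optimal & $\eps\ge e^{-cdn}$ & $\eps^{-3}$\\
\citet{zhou} & Gaussian mixture & $\sqrt{nd}$ & near-optimal & any & $\eps^{-1/2}$\\
\citet{zhang} & same, $d\gg n^{1500}$ & $\sqrt d$ & one EM step & $e^{-d/200}$ & polynomial\\
Theorem~\ref{thm:main} & MoE, warm or cold & $\sqrt d$ & near-optimal & any & $\eps^{-1/2}$\\
Theorem~\ref{thm:main} & MoE, warm or cold & $\sqrt d\,{}^\dagger$ & one EM step & any & $\eps^{-3/4}$\\
\bottomrule
\end{tabular}
\caption{Guarantees from randomly drawn gates. Separations omit logarithms and, for cold starts, assume bounded expert norms. Iteration counts omit polynomial prefactors. ${}^\dagger$For cold starts this is $\sqrt{d+\nu}$, where $\nu$ is the largest number of gates drawn from one cluster.}\label{tab}
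\end{table}

\section{Related Work}

\paragraph{EM with the true number of components.}
EM converges locally for well-separated Gaussian mixtures \citep{bwy,kwon}. With three or more components, random starts can end in bad local maxima \citep{jin}.

\paragraph{Over-parameterized mixtures.}
Surplus components slow EM down \citep{dwivedi} but make global convergence possible. \citet{xu} proved this for a single true Gaussian. \citet{zhou} proved it for mixtures with $\Delta\gtrsim\sqrt{nd}$, with a $1/t^2$ rate and a finite-sample version. \citet{zhang} study ordinary EM weight updates. They show that separation $d^{1/2-a}$ can fail for small fixed $a>0$, and that $10\sqrt d$ suffices to reach loss $e^{-d/200}$ when $d$ exceeds a large power of $n$. \citet{wang} accelerate the local phase with Polyak steps, and \citet{balanov} prove convergence of EM for univariate mixtures without separation and without a rate. None of these models has experts.

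\paragraph{Theory of mixtures of experts.}
\citet{makkuva} recover the experts by moments before fitting the gate. \citet{nguyen} give statistical rates for the maximum likelihood estimator with Gaussian gates. The closest work is \citet{cvd}, whose model, loss and iteration we adopt.

\paragraph{Sources of the techniques.}
The reduction to single clusters and the sign of the expert part of the gradient, \eqref{eq:S1} below, come from \citet{cvd}, who build on \citet{xu} and \citet{zhou}. The division into a global and a local phase, and the use of test functions for identifiability, follow \citet{zhou}. Our local argument uses the gradient function of \citet{lindsay}; its relation to the $\chi^2$ divergence is also used by \citet{balanov}. Splitting components into near and far ones is familiar from optimization over measures \citep{chizat}. The bound on the length of the trajectory is {\L}ojasiewicz's argument \citep[see][]{absil}.

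\section{Learning a Mixture of Experts}

\subsection{Problem Statement}
For $z=(x,y)\in\R^d\times\R$ and $u=(\mu,\theta)\in\R^{2d}$, let
\[
\vp(z;u):=(2\pi)^{-(d+1)/2}\exp\big(-\tfrac12\|x-\mu\|^2-\tfrac12(y-x^\top\theta)^2\big).
\]
We call $\mu$ the gate and $\theta$ the expert. The true and fitted densities are
\[
p_*=\sum_{\ell=1}^m\pi^*_\ell\vp^*_\ell,\qquad p=\sum_{i=1}^n\pi_i\vp_i,\qquad
\vp^*_\ell:=\vp(\cdot;\omega^*_\ell),\quad \vp_i:=\vp(\cdot;\omega_i),
\]
where $\omega^*_\ell=(\mu^*_\ell,\theta^*_\ell)$, $\omega_i=(\mu_i,\theta_i)$, and $\pi^*,\pi$ are probability vectors. Put $\pimin:=\min_\ell\pi^*_\ell>0$ and $\omega:=(\omega_1,\dots,\omega_n)$. Expectation under $p_*$ is written $\E$, and under $\vp^*_\ell$ it is written $\E_\ell$.

\subsection{Loss and EM Updates}
The loss is $\cL(\pi,\omega):=\KL(p_*\|p)$. The E-step computes the responsibilities $\psi_i:=\pi_i\vp_i/p$. With residuals $r_i:=y-x^\top\theta_i$, the EM weights and the gradient $g=(g_1,\dots,g_n)$ are
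\[
\bar\pi_i:=\E\psi_i,\qquad g_i:=\nabla_{\omega_i}\cL=-\E\big[\psi_i\,(x-\mu_i,\ r_ix)\big].
\]
Weights $\pi$ are \emph{$\eps_\pi$-optimal} for $\omega$ if
\begin{equation}\label{eq:gap}
\E[\vp_i/p]\le1+\eps_\pi\qquad\text{for all }i\in[n].
\end{equation}
This is the dual-gap condition of \citet{cvd}. A minimizer of the convex function $\cL(\cdot,\omega)$ satisfies it with $\eps_\pi=0$.

Algorithm~\ref{alg} has two variants. Rule (O) is the iteration of \citet{cvd}. Rule (E) uses the weight update studied for Gaussian mixtures by \citet{zhang}; under it we set $\eps_\pi:=0$. We write $\cL^{(t)}:=\cL(\pi^{(t)},\omega^{(t)})$.

\begin{algorithm}[ht]
\caption{Population gradient EM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} start $\omega^{(0)}$, step size $\eta$, and one of the rules (O), (E). Set $\pi^{(0)}_i=1/n$.
\FOR{$t=0,1,2,\dots$}
\STATE \textbf{(O)} Choose $\pi^{(t+1)}$ that is $\eps_\pi$-optimal for $\omega^{(t)}$ and has $\cL(\pi^{(t+1)},\omega^{(t)})\le\cL^{(t)}$.\\ Set $\omega^{(t+1)}=\omega^{(t)}-\eta\,g(\pi^{(t+1)},\omega^{(t)})$.
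\STATE \textbf{(E)} Set $\pi^{(t+1)}=\bar\pi(\pi^{(t)},\omega^{(t)})$ and $\omega^{(t+1)}=\omega^{(t)}-\eta\,g(\pi^{(t)},\omega^{(t)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results}

\subsection{Assumptions}
Define
\begin{gather*}
\Delta:=\min_{\ell\ne j}\|\mu^*_\ell-\mu^*_j\|,\qquad D:=\max_\ell\|\mu^*_\ell\|,\qquad D_\theta:=\max_{\ell,j}\|\theta^*_\ell-\theta^*_j\|,\\
\A:=2dn(1+\Delta+D+D_\theta)/\pimin .
\end{gather*}
If $m=1$, then $\Delta$ may be any positive number. \citet{cvd} take $D$ to be at most the diameter of the centers. We keep it as a parameter, since the experts have no intercept and the origin therefore matters. The letter $C$ denotes large universal constants.

Fix a partition of $[n]$ into nonempty groups $S_1,\dots,S_m$. For $i\in S_\ell$ put
\[
h_i:=\mu_i-\mu^*_\ell,\qquad \beta_i:=\theta_i-\theta^*_\ell,\qquad \xi_i:=(h_i,\beta_i),\qquad c_i:=\ip{\mu^*_\ell,\beta_i}=-\E_\ell r_i .
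\]
We call $c_i$ the \emph{offset} of expert $i$. Let $\hat\pi_\ell:=\sum_{i\in S_\ell}\pi_i$ and $U_\ell:=\sum_{i\in S_\ell}\|\beta_i\|^2$. Set $\nu_\ell:=|S_\ell|$ under (O) and $\nu_\ell:=1$ under (E). Both assumptions refer to one number $\kappa\ge0$.

\begin{assumption}[Admissible start]\label{ass:start}
At time $0$, $\|h_i\|\le\Delta/30$ and $|c_i|\le\Delta/30$ for all $i$, and $U_\ell\le\nu_\ell\kappa^2$ for all $\ell$.
\end{assumption}

\begin{assumption}[Separated gates]\label{ass:sep}
$\Delta\ge\Csep(1+\kappa)\sqrt{\log\A}$, where $\Csep$ is a large universal constant.
\end{assumption}

Under (O), $\kappa$ bounds the root-mean-square expert error in each group. It does not have to be small.

\subsection{Initialization}
Fix $\delta\in(0,1)$ and let $\rho_0:=2\sqrt{d+\log(4n/\delta)}$. Draw $(x_i,y_i)\sim p_*$ independently for $i\in[n]$ and set $\mu^{(0)}_i:=x_i$. Let $S_\ell$ consist of the indices drawn from component $\ell$.

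Let $\vartheta_1,\dots,\vartheta_n\in\R^d$ be arbitrary seed vectors, for example zero or Gaussian, and put $\kappa_0:=\max_{i,\ell}\|\vartheta_i-\theta^*_\ell\|$. Set $\nu:=1$ under (O) and $\nu:=\max_\ell|S_\ell|$ under (E).

\begin{lemma}[Initialization]\label{lem:init}
Let $n\ge\pimin^{-1}\log(2m/\delta)$. With probability at least $1-\delta$, Assumptions~\ref{ass:start} and~\ref{ass:sep} hold for some $\kappa$ in each of the following cases.
\begin{enumerate}
\item \textup{(Uncorrected seeds.)} $\theta^{(0)}_i=\vartheta_i$, the seeds satisfy $|\ip{\mu^*_\ell,\vartheta_i-\theta^*_\ell}|\le\Delta/30$ for all $i,\ell$, and $\Delta\ge C\sqrt{d+(1+\nu\kappa_0^2)\log(\A/\delta)}$.
\item \textup{(One-sample correction.)} $\Delta\ge C(1+\kappa_0)\sqrt{d+\nu\log(\A/\delta)}$ and
\begin{equation}\label{eq:one}
\theta^{(0)}_i=\vartheta_i+\frac{y_i-x_i^\top\vartheta_i}{\rho_0^2+\|x_i\|^2}\,x_i .
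\end{equation}
\item \textup{(Least squares.)} $\Delta\ge C\sqrt{d+\log(\A/\delta)}$, and $\theta^{(0)}_i$ minimizes $\E[\mathbf 1\{\|x-x_i\|\le\rho_0+2\sqrt d\}(y-x^\top\theta)^2]$.
\end{enumerate}
\end{lemma}

Case~3 is the start used by \citet{cvd}, under a weaker separation condition. In case~2 a seed changes only in the direction of $x_i$, so the other $d-1$ directions are left to gradient EM. In case~1 the experts see no data before training. For example, seeds drawn from $N(0,I_d/d)$ meet its offset condition, with $\kappa_0\le3$, with probability $1-\delta$ when $\|\theta^*_\ell\|\le1$, $|\ip{\mu^*_\ell,\theta^*_\ell}|\le\Delta/60$, $D\le2\Delta$ and $d\ge C\log(2n/\delta)$.

\subsection{Main Result}
We measure parameter error by
\[
W:=\sum_{\ell=1}^m\Big(|\hat\pi_\ell-\pi^*_\ell|+\Big\|\sum_{i\in S_\ell}\pi_i\xi_i\Big\|+\sum_{i\in S_\ell}\pi_i\|\xi_i\|^2\Big).
\]

\begin{theorem}[Convergence of gradient EM]\label{thm:main}
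Let Assumptions~\ref{ass:start} and~\ref{ass:sep} hold. Run Algorithm~\ref{alg} with $0<\eta\le(1+D+\Delta)^{-2}$ and $0\le\eps_\pi\le\A^{-C}$. Then the loss is non-increasing, and for every $t\ge1$,
\[
\cL^{(t)}\le\A^C\Big(\frac1{(\eta t)^2}+\eps_\pi\Big)\quad\text{under (O)},\qquad\qquad
\cL^{(t)}\le\frac{\A^C}{(\eta t)^{4/3}}\quad\text{under (E)}.
\]
At every time $t$ with $\eps_\pi(\eta t)^2\le1$, we also have $\max_i\|h_i\|\le\Delta/15$ and $W\le\A^C\sqrt{\cL^{(t)}}$.
\end{theorem}

Take the largest allowed step size and any $\eps\in(0,1)$. Under (O) with $\eps_\pi\le\eps/(2\A^C)$, the loss is at most $\eps$ after $\A^{O(1)}\eps^{-1/2}$ iterations. Under (E), $\A^{O(1)}\eps^{-3/4}$ iterations suffice.

If all true experts and all seeds are zero, the experts never move, and Algorithm~\ref{alg} is gradient EM for a Gaussian mixture. Case~1 of Lemma~\ref{lem:init} then gives both rates under $\Delta\ge C\sqrt{d+\log(\A/\delta)}$.

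We now lay out the proof. The five lemmas below are stated under the hypotheses of the theorem and are proved in the appendix. Put
\[
\rho:=\Delta/30,\qquad s:=\rho/(1+\kappa),\qquad \tau:=e^{-s^2/4}\le\A^{-\Csep^2/3600}.
\]
The letter $K$ denotes a power of $\A$ whose exponent is positive, universal, and \emph{independent of $\Csep$}. It may change between occurrences, whereas $K_1,\dots,K_4$ are fixed powers of this kind. We choose $\Csep$ last, so any finite number of inequalities $K\tau\le1$ can be assumed.

For $i\in S_\ell$, let $\Phi_i:=|c_i|-s\|\beta_i\|$ if $\|\mu^*_\ell\|\ge3s$, and $\Phi_i:=0$ otherwise. Define
\[
\cG_a:=\big\{\omega:\ \|h_i\|\le a\rho\text{ and }\Phi_i\le a\rho\text{ for all }i,\quad U_\ell\le a^2\nu_\ell(1+\kappa)^2\text{ for all }\ell\big\}.
\]
An admissible start lies in $\cG_1$.

The \emph{working point} of an iteration is the pair $(\pi,\omega)$ at which its gradient is evaluated. It is \emph{regular} if $\omega\in\cG_2$ and, under (E), also $\min_\ell\hat\pi_\ell\ge1/\A$. With $H^2:=\sum_i(\sqrt{\bar\pi_i}-\sqrt{\pi_i})^2$, we measure stationarity by
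\[
\sigma:=\|g\|\quad\text{under (O)},\qquad\qquad\sigma:=\sqrt{\|g\|^2+H^2}\quad\text{under (E)}.
\]

The first lemma says that foreign components receive almost none of a cluster's data. The bound on $U_\ell$ guarantees one expert in $S_\ell$ with moderate residuals. Under (O), condition \eqref{eq:gap} prevents $p$ from being much smaller than that component's density, even if its weight is zero. This removes the group size from the separation condition.

\begin{lemma}[Cross-group terms]\label{lem:cross}
At a regular working point, $\E_\ell\psi_i\le K\tau^2$ whenever $i\notin S_\ell$.
\end{lemma}

Next we control gates and offsets one component at a time. The offsets need their own argument, because the bound $|c_i|\le D\|\beta_i\|$ can exceed $\Delta$ already for errors of constant size.

\begin{lemma}[Confinement]\label{lem:confine}
After one step from a regular working point, the new values, marked by $+$, satisfy
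\[
\|h_i^+\|\le\max\{\|h_i\|,\rho\}+\eta K_1\tau,\qquad
\Phi_i^+\le\max\{\Phi_i,\rho\}+\eta K_1\tau,\qquad
U_\ell^+\le U_\ell+\eta K_1\tau+\eta^2\sigma^2 .
\]
\end{lemma}

The iterates thus stay regular long enough for $\sigma$ to become small. At such a point, the expert gradient alone forces the weighted expert errors to be small. Only then do we use the gate gradient, and this order replaces the warm start.

\begin{lemma}[Nearly stationary points]\label{lem:stat}
At a regular working point with $\sigma+\eps_\pi\le\pimin/8$, we have $\cL\le K_2\big((\sigma+\tau)^{1/16}+\eps_\pi\big)$.
\end{lemma}

The last two lemmas have no additive term $\tau$, which is why every accuracy can be reached.

\begin{lemma}[Identifiability]\label{lem:ident}
For every $\pi$ and every $\omega\in\cG_2$, we have $W\le K_3\sqrt{\cL}$.
\end{lemma}

\begin{lemma}[Local gradient dominance]\label{lem:local}
Let $\alpha:=1/4$ under (O) and $\alpha:=1/8$ under (E). At a regular working point with $0<\cL\le1/K_4$, we have $\cL\le K_4(\sigma\cL^\alpha+\eps_\pi)$.
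\end{lemma}

Lemma~\ref{lem:local} gives the rate $t^{-1/(1-2\alpha)}$. It also shows that the rest of the trajectory is too short to leave $\cG_2$.

\section{Necessity of the Assumptions}

\paragraph{The offsets.}
The experiments of \citet{cvd} suggest that independent $N(0,I_d)$ experts could replace the warm start. Under their separation assumption alone, this is false.

\begin{proposition}[Routing collapse]\label{prop:collapse}
Fix $n\ge2$ and $\delta\in(0,1)$, and put $\Theta:=1200n^2/\delta$. Let $d=1$, $m=2$, $\pi^*=(\frac12,\frac12)$, $\mu^*_{1,2}=\pm\Delta/2$ and $\theta^*_1=\theta^*_2=\Theta$. Draw the gates from the data and the experts independently from $N(0,1)$. Run either rule with $\eta\le(1+D+\Delta)^{-2}$ and $\eps_\pi\le0.01$. For all sufficiently large $\Delta$, with probability at least $1-\delta$,
\[
\cL^{(t)}\ge1/4\qquad\text{for all }1\le t\le e^{\Delta^2/100}/\eta .
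\]
\end{proposition}

When $\Delta$ is large and both clusters receive a gate, the only part of our assumptions that fails here is the bound on the offsets. The correction \eqref{eq:one} restores that bound.

\paragraph{The separation.}
For $m\ge3$, $0<a\le0.01$ and $d$ large relative to $n$, \citet[Theorem~1]{zhang} construct Gaussian mixtures with $\Delta=d^{1/2-a}$ on which rule (E) fails. From random gates and with $\eta\le n^{-10}d^{-0.6}$, the loss stays above a constant for $e^{d/100}/\eta$ steps with probability at least $1-1/m$. Hence the exponent of $d$ in Lemma~\ref{lem:init} is optimal under (E).

\paragraph{The rate.}
The exponent $2$ under (O) cannot be improved over all admissible starts. This follows from the symmetric example of \citet{dwivedi}. Take $m=d=1$, $n=2$, $\omega^*_1=0$, $\omega_{1,2}=(\pm a,0)$ with $a>0$ small, and $\eps_\pi=0$. The weights stay at $(\frac12,\frac12)$ and the experts stay at zero. The loss is $f(a)=a^2/2-\E\log\cosh(ax)=a^4/4+O(a^6)$. A step maps $a$ to $a-\frac\eta2f'(a)=a-\frac\eta2a^3(1+O(a^2))$. Therefore $\cL^{(t)}\sim1/(2\eta t)^2$.

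\section{Conclusion and Future Work}

Gradient EM learns the experts of a well-separated MoE from a cold start, provided their initial mean residuals are small compared with the separation. It converges to zero loss with a fixed step size, under either weight update. We do not know whether the separation must grow with the initial expert error once the offsets are controlled, or whether the exponent $4/3$ is sharp.

\paragraph{Limitations.}
As in \citet{cvd}, the analysis concerns population updates, identity covariances and unit noise. The prefactor $\A^C$ has large degree. It depends polynomially on $D$, unlike the Gaussian-mixture bound of \citet{zhou}. Iteration counts under (O) exclude the cost of the inner solver.

\appendix
\section{Notation and Preliminaries}

\subsection{Notation and moment bounds}
Replacing $y$ by $y-x^\top\theta^*_1$ subtracts $\theta^*_1$ from every expert and seed, and leaves the loss and all errors unchanged. So we assume $\|\theta^*_\ell\|\le D_\theta$. Under $\E_\ell$ we write $x=\mu^*_\ell+Z$ and $y=x^\top\theta^*_\ell+\epsilon$, where $(Z,\epsilon)\sim N(0,I_{d+1})$. For $i\in S_\ell$ we then have
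\[
r_i=\epsilon-a_i,\qquad a_i:=x^\top\beta_i=c_i+\ip{Z,\beta_i}.
\]
We take $\Csep\ge60$, so that $1\le s\le\rho$, $1+\kappa\le\rho$ and $\log n\le\rho^2$. On $\cG_2$, all $\|\omega_i\|$ and $\|\omega^*_\ell\|$ are at most $\A/2$. Both cases in the definition of $\Phi_i$ give
\begin{equation}\label{eq:cone}
|c_i|\le2\rho+3s\|\beta_i\|\qquad\text{on }\cG_2 .
\end{equation}

Put $\Gamma:=1+\|z\|^2$. The function $\log\vp(z;u)$ is quadratic in $u$, with gradient $(x-\mu,(y-x^\top\theta)x)$ and Hessian $-\mathrm{diag}(I,xx^\top)$. Hence, for $\|u\|\le\A$ and $k\le4$,
\begin{equation}\label{eq:env}
\|\nabla_u^k\vp(z;u)\|\le K\Gamma^k\vp(z;u),\qquad\int\Gamma^{16}\vp(z;u)\,dz\le K .
\end{equation}
We use the standard inequalities
\begin{equation}\label{eq:div}
\int(\sqrt q-\sqrt{q'})^2\le\KL(q\|q')\le\int(q-q')^2/q',
\end{equation}
and the formula $\KL(\vp^*_\ell\|\vp_i)=\frac12(\|\xi_i\|^2+c_i^2)$ for $i\in S_\ell$.

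\subsection{Descent}
Let $L_t$ and $\sigma_t$ be the values of $\cL$ and $\sigma$ at the working point of iteration $t$. Under both rules, $L_t\le\cL^{(t)}$.

\begin{lemma}[Descent]\label{lem:descent}
For all $t$, $\cL^{(t+1)}\le L_t-\frac\eta2\sigma_t^2$. Moreover $\cL^{(0)}\le\Delta^2/2$, and so $\eta\sum_t\sigma_t^2\le\Delta^2$. At every working point, $H^2\le\cL$ and $\|\bar\pi-\pi\|_1\le2(\sigma+\eps_\pi)$.
\end{lemma}

\begin{proof}
Let $\pi'\in\{\pi,\bar\pi\}$, and let $p'=\sum_i\pi_i'\vp_i'$ have parameters $(\pi',\omega+v)$. Jensen's inequality gives $\log(p'/p)\ge\sum_i\psi_i\log\frac{\pi'_i\vp'_i}{\pi_i\vp_i}$, where indices of zero weight are omitted. Expand the quadratic $\log\vp$, and use $\psi_i\le1$ and $\E xx^\top\preceq(1+D^2)I$. This yields
\[
\cL(\pi',\omega+v)\le\cL(\pi,\omega)-\sum_i\bar\pi_i\log\frac{\pi'_i}{\pi_i}+\ip{g,v}+\frac{1+D^2}2\|v\|^2 .
\]
The sum is zero for $\pi'=\pi$, and it is at least $H^2$ for $\pi'=\bar\pi$ by \eqref{eq:div}. Taking $v=-\eta g$ proves the descent inequality. Taking $v=0$ and $\pi'=\bar\pi$ proves $H^2\le\cL$.

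Cauchy--Schwarz gives $\|\bar\pi-\pi\|_1\le2H$. Under (O), \eqref{eq:gap} gives $\bar\pi_i\le(1+\eps_\pi)\pi_i$, and so $\|\bar\pi-\pi\|_1=2\sum_i(\bar\pi_i-\pi_i)_+\le2\eps_\pi$.

At time $0$, each $S_\ell$ contains an index $k_\ell$ with $\|\beta_{k_\ell}\|\le\kappa$, and $p\ge\frac1n\sum_\ell\pi^*_\ell\vp_{k_\ell}$. By joint convexity of the KL divergence, $\cL^{(0)}\le\log n+\rho^2+\kappa^2/2\le3\rho^2\le\Delta^2/2$.
\end{proof}

\subsection{Stein identities within a group}
Fix $\ell$ with $\hat\pi_\ell>0$, and let all sums run over $S_\ell$. For $i\in S_\ell$ define
\[
\tp_i:=\frac{\pi_i\vp_i}{\sum_k\pi_k\vp_k},\qquad\lambda_i:=\E_\ell\tp_i,\qquad
\tilde g_i=(\tilde g^\mu_i,\tilde g^\theta_i):=-\E_\ell\big[\tp_i\,(Z-h_i,\ r_ix)\big].
\]
Put $v_i:=h_i+r_i\beta_i$. Let $\bar a,\bar h,\bar v$ be the averages of $a_i,h_i,v_i$ with weights $\tp_i$.

\begin{lemma}[Stein identities]
With this notation,
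\begin{align}
\sum_i\ip{\tilde g^\theta_i,\beta_i}&=\E_\ell\sum_i\tp_ia_i^2-\E_\ell[\epsilon\bar a]=\E_\ell\bar a^2,\label{eq:S1}\\
\lambda_i\|\beta_i\|^2&=\E_\ell\big[\tp_ia_i\ip{Z-v_i+\bar v,\beta_i}\big],\label{eq:S2}\\
\sum_i\ip{\tilde g^\mu_i,h_i}&=\sum_i\lambda_i\|h_i\|^2-\E_\ell\ip{Z,\bar h}
=\E_\ell\|\bar h\|^2-\E_\ell\sum_i\tp_ir_i\ip{\beta_i,h_i-\bar h}.\label{eq:S3}
\end{align}
\end{lemma}

\begin{proof}
The first equalities in \eqref{eq:S1} and \eqref{eq:S3} follow from the definitions. Up to a constant, $\log\vp_i=-\frac12\|Z-h_i\|^2-\frac12(\epsilon-a_i)^2$. Hence
\[
\partial_\epsilon\tp_i=\tp_i(a_i-\bar a),\qquad\nabla_Z\tp_i=\tp_i(v_i-\bar v).
\]
Stein's lemma states that $\E_\ell[\epsilon f]=\E_\ell\partial_\epsilon f$ and $\E_\ell\ip{Z,V}=\E_\ell\operatorname{div}_ZV$ for smooth $f,V$ with polynomially bounded derivatives. The three identities follow by applying it with
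\begin{gather*}
\partial_\epsilon\bar a=\sum_i\tp_ia_i^2-\bar a^2,\qquad
\operatorname{div}_Z(\tp_ia_i\beta_i)=\tp_i\|\beta_i\|^2+\tp_ia_i\ip{v_i-\bar v,\beta_i},\\
\operatorname{div}_Z\bar h=\sum_i\tp_i\ip{v_i,h_i-\bar h}=\sum_i\tp_i\|h_i\|^2-\|\bar h\|^2+\sum_i\tp_ir_i\ip{\beta_i,h_i-\bar h}.\qedhere
\end{gather*}
\end{proof}

\section{Initialization and Global Convergence}

\subsection{Initialization: proof of Lemma~\ref{lem:init}}
Some group is empty with probability at most $me^{-n\pimin}\le\delta/2$. For $i\in S_\ell$, write $x_i=\mu^*_\ell+Z_i$ and $y_i=x_i^\top\theta^*_\ell+\epsilon_i$. By Gaussian concentration, with probability at least $1-\delta/2$,
\[
\|(Z_i,\epsilon_i)\|\le\sqrt{d+1}+\sqrt{2\log(2n/\delta)}\le\rho_0\qquad\text{for all }i .
\]
Assume this holds and that no group is empty. In all three cases, $\|h_i\|\le\rho_0\le\rho$.

\emph{Case 1.} Take $\kappa=\sqrt\nu\,\kappa_0$. The offsets are bounded by hypothesis.

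\emph{Case 2.} With $b:=\vartheta_i-\theta^*_\ell$ and $q:=\rho_0^2+\|x_i\|^2$,
\[
\beta_i=\Big(I-\frac{x_ix_i^\top}q\Big)b+\frac{\epsilon_ix_i}q,\qquad
\ip{x_i,\beta_i}=\frac{\rho_0^2\ip{x_i,b}+\epsilon_i\|x_i\|^2}q .
\]
Since $q\ge2\rho_0\|x_i\|$, we get $\|\beta_i\|\le\kappa_0+\frac12$ and $|\ip{x_i,\beta_i}|\le\rho_0(1+\kappa_0/2)$. Thus
\[
|c_i|\le|\ip{x_i,\beta_i}|+\|Z_i\|\|\beta_i\|\le\tfrac32\rho_0(1+\kappa_0)\le\rho .
\]
Take $\kappa=\sqrt\nu\,(\kappa_0+\frac12)$.

\emph{Case 3.} We follow the computation of \citet[Lemma~B.1]{cvd}. Let $M_j:=\E_j[xx^\top\mathbf 1\{\|x-x_i\|\le\rho_0+2\sqrt d\}]$. The normal equations read
\[
\Big(\sum_j\pi^*_jM_j\Big)\beta_i=\sum_{j\ne\ell}\pi^*_jM_j(\theta^*_j-\theta^*_\ell).
\]
The window contains the ball of radius $2\sqrt d$ about $\mu^*_\ell$. By symmetry, the least eigenvalue of $M_\ell$ is at least
\[
d^{-1}\E_\ell\big[\|Z\|^2\mathbf 1\{\|Z\|^2\le4d\}\big]\ge1-\E_\ell\|Z\|^4/(4d^2)\ge1/4 .
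\]
The window lies within $3\rho_0\le\Delta/2$ of $\mu^*_\ell$. For $j\ne\ell$ it is therefore inside a half-space at distance $\Delta/2$ from $\mu^*_j$, and Cauchy--Schwarz gives $\|M_j\|\le Ke^{-\Delta^2/16}$. Hence $\|\beta_i\|\le Ke^{-\Delta^2/16}\le1/\A$. This gives $|c_i|\le1$ and $U_\ell\le1$, so we take $\kappa=1$.

In each case the assumed bound on $\Delta$ implies Assumption~\ref{ass:sep} for the chosen $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Monotonicity follows from Lemma~\ref{lem:descent}. Put
\[
\eps_0:=(64K_4\A)^{-8},\qquad\gamma:=\frac12\Big(\frac{\eps_0}{2K_2}\Big)^{16},\qquad T_1:=\Big\lceil\frac{\Delta^2}{\eta\gamma^2}\Big\rceil .
\]
Then $1/\gamma\le K$ and $\eta T_1\le K$. Choose $C$ so that $\eps_\pi\le\gamma$. Choose $\Csep$ so that $\tau\le\gamma$ and $\eta T_1K_1\tau\le\frac12$.

By Lemma~\ref{lem:decouple} below, the working points are regular as long as the iterates remain in $\cG_2$.

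\emph{Global phase.} By induction on $t\le T_1$, Lemmas~\ref{lem:confine} and~\ref{lem:descent} give
\[
\|h_i\|\le\rho+\tfrac12,\qquad\Phi_i\le\rho+\tfrac12,\qquad U_\ell\le\nu_\ell\kappa^2+\tfrac12+\eta\Delta^2\le\nu_\ell\kappa^2+\tfrac32 ,
\]
so that $\omega^{(t)}\in\cG_{3/2}$. Since $\eta\sum_t\sigma_t^2\le\Delta^2$, some $t_1<T_1$ has $\sigma_{t_1}\le\gamma$. As $2\gamma\le\pimin/8$, Lemma~\ref{lem:stat} gives
\[
L_{t_1}\le K_2\big((2\gamma)^{1/16}+\gamma\big)\le\eps_0\le1/K_4 .
\]
Each of $\|h_i\|$, $\Phi_i$ and $\sqrt{U_\ell}$ is $(\A/2)$-Lipschitz in $\omega$. Hence $\cG_2$ contains the ball of radius $1/\A$ about $\omega^{(t_1)}$.

\emph{Length of the local phase.} Let $t_2\in[t_1,\infty]$ be the first time from $t_1$ on at which $L_t\le2K_4\eps_\pi$. Suppose $t_1\le t<t_2$ and that all iterates up to time $t$ lie in $\cG_2$. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:loj}
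\sigma_t\ge L_t^{1-\alpha}/(2K_4).
\end{equation}
By concavity of $L\mapsto L^\alpha$ and Lemma~\ref{lem:descent},
\[
L_t^\alpha-L_{t+1}^\alpha\ge\alpha L_t^{\alpha-1}\cdot\frac\eta2\sigma_t^2\ge\frac{\eta\sigma_t}{32K_4}\ge\frac{\|\omega^{(t+1)}-\omega^{(t)}\|}{32K_4}.
\]
Summing from $t_1$ gives $\|\omega^{(t+1)}-\omega^{(t_1)}\|\le32K_4\eps_0^{1/8}=1/(2\A)$. By induction, the iterates stay in $\cG_2$ up to time $t_2$, and \eqref{eq:loj} holds for all $t_1\le t<t_2$.

If $t>t_2$ and $\eps_\pi(\eta t)^2\le1$, then Cauchy--Schwarz and Lemma~\ref{lem:descent} give
\[
\|\omega^{(t)}-\omega^{(t_2)}\|\le\sqrt{2\eta tL_{t_2}}\le2\sqrt{K_4}\,\eps_\pi^{1/4}\le1/(2\A).
\]
So $\omega^{(t)}\in\cG_2$ at these times too. Together with Lemma~\ref{lem:ident}, this proves the last assertion of the theorem.

\emph{Rate.} Put $b:=1-2\alpha\in\{\frac12,\frac34\}$. For $t_1\le t<t_2$, \eqref{eq:loj} gives $L_{t+1}\le L_t-\eta L_t^{1+b}/(8K_4^2)$. By convexity of $L\mapsto L^{-b}$, either $L_{t+1}=0$ or $L_{t+1}^{-b}\ge L_t^{-b}+\eta/(16K_4^2)$. Using monotonicity after $t_2$, we obtain
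\[
L_t\le\max\Big\{\Big(\frac{16K_4^2}{\eta(t-t_1)}\Big)^{1/b},\ 2K_4\eps_\pi\Big\}\qquad\text{for all }t>t_1 .
\]
For $t\ge2T_1$ we have $\cL^{(t)}\le L_{t-1}$ and $t-1-t_1\ge t/2$, which gives the stated bounds. For $t<2T_1$ they follow from $\cL^{(t)}\le\Delta^2/2$ and $\eta t\le K$. \qed

\section{Technical Lemmas for the Global Phase}

\subsection{Cross-group terms: proof of Lemma~\ref{lem:cross}}
We first find $k\in S_\ell$ with
\[
\|\beta_k\|\le2(1+\kappa),\qquad\E_\ell[\vp_k/p]\le\A^2 .
\]
Under (O), let $k$ minimize $\|\beta_k\|$ over $S_\ell$. The first bound follows from $U_\ell\le4|S_\ell|(1+\kappa)^2$, and \eqref{eq:gap} gives $\E_\ell[\vp_k/p]\le2/\pimin$. Under (E), every $k\in S_\ell$ satisfies the first bound. The one of largest weight has $\vp_k/p\le1/\pi_k\le n\A$.

By \eqref{eq:cone}, $|c_k|\le8\rho$. Under $\E_\ell$, $r_k+c_k$ is a centered Gaussian with variance $1+\|\beta_k\|^2\le9(1+\kappa)^2$. So $|r_k|\le11\rho$ except with probability $2\tau^2$.

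Let $i\notin S_\ell$ and $v:=\mu_i-\mu_k$, so that $\|v\|\ge\Delta-4\rho=26\rho$. We have $\ip{Z,v}\le\rho\|v\|$ except with probability $\tau^2$. Outside these two exceptional events,
\[
\log\frac{\vp_i}{\vp_k}\le\frac{r_k^2}2+\ip{Z-h_k,v}-\frac{\|v\|^2}2\le61\rho^2+3\rho\|v\|-\frac{\|v\|^2}2\le-\rho^2 ,
\]
and hence $\psi_i\le\vp_i/p\le e^{-\rho^2}\vp_k/p$. Therefore $\E_\ell\psi_i\le3\tau^2+\A^2e^{-\rho^2}\le K\tau^2$. \qed

\begin{lemma}[Group decoupling]\label{lem:decouple}
At a regular working point, $\hat\pi_\ell>0$ for all $\ell$, and for $i\in S_\ell$,
\[
|\bar\pi_i-\pi^*_\ell\lambda_i|\le K\tau,\qquad\|g_i-\pi^*_\ell\tilde g_i\|\le K\tau .
\]
If $\omega^{(0)},\dots,\omega^{(t)}\in\cG_2$, then the working points of iterations $0,\dots,t$ are regular.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cross} gives $\E_\ell\sum_{k\notin S_\ell}\psi_k<1$, so $\hat\pi_\ell>0$. With Cauchy--Schwarz and \eqref{eq:env}, it also gives $\E_j[\psi_k\Gamma]\le K\tau$ whenever $k\notin S_j$. Split $\E=\sum_j\pi^*_j\E_j$ in the definitions of $\bar\pi_i$ and $g_i$, whose integrands are at most $K\Gamma\psi_i$ in norm. The terms with $j\ne\ell$ total at most $K\tau$. In the term $j=\ell$, replacing $\psi_i$ by $\tp_i$ costs at most $K\tau$, because $0\le\tp_i-\psi_i\le\sum_{k\notin S_\ell}\psi_k$.

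The last claim needs proof only under (E). Initially $\hat\pi_\ell\ge1/n\ge1/\A$. After a step from a regular point, the new mass of $S_\ell$ is $\sum_{i\in S_\ell}\bar\pi_i\ge\pi^*_\ell-K\tau\ge\pimin/2\ge1/\A$.
\end{proof}

\subsection{Confinement: proof of Lemma~\ref{lem:confine}}
Fix $i\in S_\ell$ and put $w:=\eta\pi^*_\ell\tp_i\in[0,\eta]$. By Lemma~\ref{lem:decouple}, up to errors of norm at most $\eta K\tau$,
\[
h_i^+=(1-\E_\ell w)h_i+\E_\ell[wZ],\qquad\beta_i^+=\beta_i+\E_\ell[wr_ix].
\]

\emph{Gates.} For every unit vector $e$,
\[
\E_\ell[w\ip{Z,e}]\le\rho\,\E_\ell w+\eta\,\E_\ell(\ip{Z,e}-\rho)_+\le\rho\,\E_\ell w+\eta\tau .
\]
Hence $\|h_i^+\|\le(1-\E_\ell w)\|h_i\|+\rho\,\E_\ell w+\eta K\tau$. Since $0\le\E_\ell w\le1$, the first inequality follows.

\emph{Offsets.} We may assume $M:=\|\mu^*_\ell\|\ge3s$. Fix a sign $\varsigma\in\{\pm1\}$ and let $f(\beta):=\varsigma\ip{\mu^*_\ell,\beta}-s\|\beta\|$. Then $\Phi_i$ is the larger of the two values of $f(\beta_i)$. Write $\beta_i=\|\beta_i\|e$ with $e$ a unit vector. Since $\|\beta_i^+\|\ge\ip{e,\beta_i^+}$,
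\[
f(\beta_i^+)\le f(\beta_i)+\E_\ell[wJ\,\varsigma r_i]+\eta K\tau,\qquad J:=\ip{x,\ \mu^*_\ell-\varsigma se}.
\]
Let $\mathcal E$ be the event on which $|\epsilon|\le s$, $|\ip{Z,e}|\le s$ and $|\ip{Z,\mu^*_\ell}|\le sM$. Its complement has probability at most $6\tau^2$, so by Cauchy--Schwarz it contributes at most $\eta K\tau$ to the expectation. On $\mathcal E$,
\[
\varsigma r_i\le s+s\|\beta_i\|-\varsigma c_i=s-f(\beta_i),\qquad|J-M^2|\le2sM+s^2 .
\]
Because $M\ge3s$, the second bound gives $0\le J\le(M+s)^2\le1/\eta$. Thus $q:=\E_\ell[wJ\mathbf 1_{\mathcal E}]$ lies in $[0,1]$, and
\[
f(\beta_i^+)\le(1-q)f(\beta_i)+qs+\eta K\tau\le\max\{\Phi_i,\rho\}+\eta K\tau .
\]
Maximizing over $\varsigma$ proves the second inequality.

\emph{Expert errors.} Expand the squares, and use Lemma~\ref{lem:decouple} and \eqref{eq:S1}:
\[
U_\ell^+\le U_\ell-2\eta\pi^*_\ell\,\E_\ell\bar a^2+\eta K\tau+\eta^2\|g\|^2 .
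\]
The second term on the right is nonpositive, which proves the third inequality. \qed

\subsection{Nearly stationary points: proof of Lemma~\ref{lem:stat}}
Put $\zeta:=\sigma+\tau\le1$. Lemma~\ref{lem:decouple} gives $\|\tilde g_i\|\le K\zeta$ for all $i$. In the first two steps we fix $\ell$ and sum over $S_\ell$. The quantities $\|Z\|$, $|r_i|$ and $\|v_i\|$ are all at most $K\Gamma$.

\emph{Experts.} By \eqref{eq:S1}, $\E_\ell\bar a^2\le K\zeta$, and therefore
\[
\E_\ell\sum_i\tp_ia_i^2=\E_\ell\bar a^2+\E_\ell[\epsilon\bar a]\le K\zeta^{1/2}.
\]
By \eqref{eq:S2} and Cauchy--Schwarz,
\[
\sum_i\lambda_i\|\beta_i\|^2\le K\,\E_\ell\Big[\Gamma\sum_i\tp_i|a_i|\Big]\le K\Big(\E_\ell\sum_i\tp_ia_i^2\Big)^{1/2}\le K\zeta^{1/4}.
\]

\emph{Gates.} In the same way, the last term in \eqref{eq:S3} is at most $K(\sum_i\lambda_i\|\beta_i\|^2)^{1/2}\le K\zeta^{1/8}$ in absolute value. The left side of \eqref{eq:S3} is at most $K\zeta$. Hence $\E_\ell\|\bar h\|^2\le K\zeta^{1/8}$, and the first equality in \eqref{eq:S3} gives
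\[
\sum_i\lambda_i\|h_i\|^2\le K\zeta+\big(d\,\E_\ell\|\bar h\|^2\big)^{1/2}\le K\zeta^{1/16}.
\]

\emph{Loss.} By Lemmas~\ref{lem:descent} and~\ref{lem:decouple},
\[
\sum_\ell|\hat\pi_\ell-\pi^*_\ell|\le\sum_\ell\sum_{i\in S_\ell}|\pi_i-\pi^*_\ell\lambda_i|\le2(\sigma+\eps_\pi)+K\tau\le\pimin/2 .
\]
So $\hat\pi_\ell\ge\pi^*_\ell/2$ and $\sum_{i=1}^n\pi_i\|\xi_i\|^2\le K(\zeta^{1/16}+\eps_\pi)$. The log-sum inequality, convexity, and $\log v\le v-1$ now give
\begin{align*}
\cL&\le\sum_\ell\pi^*_\ell\log\frac{\pi^*_\ell}{\hat\pi_\ell}+\sum_\ell\frac{\pi^*_\ell}{\hat\pi_\ell}\sum_{i\in S_\ell}\pi_i\KL(\vp^*_\ell\|\vp_i)\\
&\le2\sum_\ell|\hat\pi_\ell-\pi^*_\ell|+(1+D^2)\sum_{i=1}^n\pi_i\|\xi_i\|^2\le K(\zeta^{1/16}+\eps_\pi).
\end{align*}
This proves the lemma. \qed

\section{Technical Lemmas for the Local Phase}

\subsection{Identifiability: proof of Lemma~\ref{lem:ident}}
Let $V_1,\dots,V_m\subset\R^d$ be the Voronoi cells of the true centers. Fix $\ell$ and a polynomial $T(z)$ with $|T|\le K\Gamma$. By Cauchy--Schwarz, \eqref{eq:env} and \eqref{eq:div},
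\begin{equation}\label{eq:test}
\Big|\int\mathbf 1\{x\in V_\ell\}\,T\,(p-p_*)\Big|\le\Big(2\int T^2(p+p_*)\Big)^{1/2}\Big(\int(\sqrt p-\sqrt{p_*})^2\Big)^{1/2}\le K\sqrt\cL .
\end{equation}

\emph{Removing the cutoff.} For each $j\in[m]$ define
\[
Q_j(u):=\int\big(\mathbf 1\{x\in V_\ell\}-\mathbf 1\{j=\ell\}\big)T(z)\vp(z;u)\,dz
\]
on the convex set $\{u=(\mu,\theta):\|\mu-\mu^*_j\|\le2\rho,\ \|u\|\le\A\}$. This set contains $\omega^*_j$ and every $\omega_i$ with $i\in S_j$. The integrand vanishes for $x\in V_j$. The point $\mu$ is at distance at least $13\rho$ from each hyperplane bounding $V_j$, so $\{x\notin V_j\}$ has probability at most $m\tau^2$ under $\vp(\cdot;u)$. By \eqref{eq:env} and Cauchy--Schwarz, $\|\nabla^kQ_j\|\le K\tau$ for $k=0,1,2$. Taylor's theorem at $\omega^*_j$, with second-order remainder, shows that
\[
E_j:=\sum_{i\in S_j}\pi_iQ_j(\omega_i)-\pi^*_jQ_j(\omega^*_j)\qquad\text{satisfies}\qquad|E_j|\le K\tau W .
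\]
The integral on the left of \eqref{eq:test} equals $\int T\,(\sum_{i\in S_\ell}\pi_i\vp_i-\pi^*_\ell\vp^*_\ell)+\sum_jE_j$. Consequently
\begin{equation}\label{eq:mom}
\Big|\int T\Big(\sum_{i\in S_\ell}\pi_i\vp_i-\pi^*_\ell\vp^*_\ell\Big)\Big|\le K(\sqrt\cL+\tau W).
\end{equation}

\emph{Choosing the polynomials.} Put $x':=x-\mu^*_\ell$, $y':=y-x^\top\theta^*_\ell$ and $b_i:=\ip{\mu_i,\beta_i}$. Apply \eqref{eq:mom}, coordinate by coordinate, to
\[
1,\qquad x',\qquad\|x'\|^2+y'^2-d-1,\qquad y'x' .
\]
Their means under $\vp^*_\ell$ are $1,0,0,0$. For $i\in S_\ell$, their means under $\vp_i$ are
\[
1,\qquad h_i,\qquad\|\xi_i\|^2+b_i^2,\qquad\beta_i+b_ih_i .
\]
The first three control $|\hat\pi_\ell-\pi^*_\ell|$, $\|\sum_{S_\ell}\pi_ih_i\|$ and $\sum_{S_\ell}\pi_i(\|\xi_i\|^2+b_i^2)$. Since $\|b_ih_i\|\le\|\xi_i\|^2+b_i^2$, the fourth then controls $\|\sum_{S_\ell}\pi_i\beta_i\|$. Summing over $\ell$ gives $W\le K(\sqrt\cL+\tau W)$, and $K\tau\le\frac12$ completes the proof. \qed

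\subsection{Local gradient dominance: proof of Lemma~\ref{lem:local}}
Let $R_0:=1/(20\A)$. We work with a radius $R>0$, chosen at the end, such that
\begin{equation}\label{eq:R}
2W/\pimin\le R^2\le R_0^2 .
\end{equation}
None of the factors $K$ below depends on $R$.

\emph{Near and far components.} Let $N_\ell:=\{i\in S_\ell:\|\xi_i\|\le R\}$ and $w_\ell:=\sum_{i\in N_\ell}\pi_i$. Call an index \emph{far} if it lies in no $N_\ell$. By Markov's inequality and $R\le1$,
\begin{equation}\label{eq:near}
\sum_{i\text{ far}}\pi_i\le\frac W{R^2},\qquad\sum_\ell|w_\ell-\pi^*_\ell|\le\frac W{R^2},\qquad\Big\|\sum_{i\in N_\ell}\pi_i\xi_i\Big\|\le\frac WR .
\end{equation}
In particular $w_\ell\ge\pi^*_\ell/2$. The centroid $\bar\omega_\ell:=w_\ell^{-1}\sum_{i\in N_\ell}\pi_i\omega_i$ therefore satisfies
\begin{equation}\label{eq:centroid}
\|\bar\omega_\ell-\omega^*_\ell\|\le\min\{R,\ KW/R\}.
\end{equation}

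\emph{The gradient function.} Choose $k\in N_\ell$ with $\pi_k\ge\pimin/(2n)$. Let $u=(\mu,\theta)$ be within $R_0$ of $\omega^*_\ell$. Completing squares, first in $y$ and then in $x$, gives
\[
\int\frac{\vp(z;u)^3}{\vp_k(z)^2}\,dz=e^{3\|\mu-\mu_k\|^2}\,\E_{x\sim N(3\mu-2\mu_k,I)}\,e^{3\ip{x,\theta-\theta_k}^2}\le2 .
\]
For the inequality, note that $\|u-\omega_k\|\le1/(10\A)$ and $\|3\mu-2\mu_k\|\le\A$. So $\ip{x,\theta-\theta_k}$ is Gaussian, with absolute mean and standard deviation at most $1/10$. From $p\ge\pi_k\vp_k$, Cauchy--Schwarz and \eqref{eq:env}, we get
\[
\int\Gamma^8\vp(z;u)^2/p\ dz\le K .
\]
Thus $\vp(\cdot;u)$ and its $u$-derivatives up to order four have norm at most $K$ in $L^2(dz/p)$. Define
\[
\chi^2:=\int\frac{(p_*-p)^2}p,\qquad F(u):=\int\vp(z;u)\,\frac{p_*-p}p\,dz .
\]
The preceding bounds show that $\chi<\infty$ and that $F$ may be differentiated three times under the integral. By Cauchy--Schwarz,
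\begin{equation}\label{eq:F}
\|\nabla^jF(u)\|\le K\chi\qquad\text{for }j\le3\text{ and }\|u-\omega^*_\ell\|\le R_0 .
\end{equation}
For $i\in N_\ell$, the definitions give
\begin{equation}\label{eq:Fid}
\pi_iF(\omega_i)=\bar\pi_i-\pi_i,\qquad\pi_i\nabla F(\omega_i)=-g_i,\qquad\text{and also}\qquad\sum_\ell\pi^*_\ell F(\omega^*_\ell)=\chi^2 .
\end{equation}

\emph{Expansion at the centroid.} For $i\in N_\ell$ put $e_i:=\omega_i-\bar\omega_\ell$. Then $\|e_i\|\le2R$, $\sum_{N_\ell}\pi_ie_i=0$ and $\sum_{N_\ell}\pi_i\|e_i\|^2\le W$. The trapezoid rule and Taylor's theorem, with \eqref{eq:F}, give
\begin{align*}
\big|F(\omega_i)-F(\bar\omega_\ell)-\tfrac12\ip{\nabla F(\omega_i)+\nabla F(\bar\omega_\ell),e_i}\big|&\le K\chi\|e_i\|^3,\\
\big\|\nabla F(\omega_i)-\nabla F(\bar\omega_\ell)-\nabla^2F(\bar\omega_\ell)e_i\big\|&\le K\chi\|e_i\|^2 .
\end{align*}
Multiply by $\pi_i$ and sum over $N_\ell$. The terms $\ip{\nabla F(\bar\omega_\ell),e_i}$ and $\nabla^2F(\bar\omega_\ell)e_i$ sum to zero. By \eqref{eq:Fid},
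\[
F(\bar\omega_\ell)\le\frac1{w_\ell}\sum_{i\in N_\ell}(\bar\pi_i-\pi_i)+KR(\sigma+\chi W),\qquad\|\nabla F(\bar\omega_\ell)\|\le K(\sigma+\chi W).
\]
By \eqref{eq:centroid} and \eqref{eq:F},
\[
F(\omega^*_\ell)\le F(\bar\omega_\ell)+R\|\nabla F(\bar\omega_\ell)\|+K\chi W^2/R^2 .
\]
Average over $\ell$ with weights $\pi^*_\ell$. Lemma~\ref{lem:ident} and \eqref{eq:div} give $W\le K_3\sqrt\cL\le K_3\chi$. So, for a fixed power $K'$ of $\A$,
\begin{equation}\label{eq:key}
\chi^2\le I+K'R\sigma+K'\Big(R+\frac{\sqrt\cL}{R^2}\Big)\chi^2,\qquad I:=\sum_\ell\frac{\pi^*_\ell}{w_\ell}\sum_{i\in N_\ell}(\bar\pi_i-\pi_i).
\end{equation}

\emph{The weight term.} Under (O), $\bar\pi_i-\pi_i\le\eps_\pi\pi_i$, and so $I\le\eps_\pi$.

Under (E), set $b_i:=\pi^*_\ell/w_\ell-1$ for $i\in N_\ell$, and $b_i:=-1$ for far $i$. Since $\sum_i(\bar\pi_i-\pi_i)=0$, we have $I=\sum_ib_i(\bar\pi_i-\pi_i)$. Also $|b_i|\le1$, so \eqref{eq:near} gives $\sum_i\pi_ib_i^2\le\sum_i\pi_i|b_i|\le2W/R^2$. Write $\bar\pi_i-\pi_i=2\sqrt{\pi_i}\,q_i+q_i^2$ with $q_i:=\sqrt{\bar\pi_i}-\sqrt{\pi_i}$. By Cauchy--Schwarz and $H^2\le\cL\le1$,
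\[
I\le2H\sqrt{2W}/R+H^2\le K\sigma\cL^{1/4}/R .
\]

\emph{Choice of the radius.} Let $M^2:=\max\{4K',2K_3/\pimin\}$ and $R:=M\cL^\alpha$. Since $\cL\le1$ and $\alpha\le\frac14$, we have $R^2\ge M^2\sqrt\cL$. This gives the lower bound in \eqref{eq:R}, and also $K'\sqrt\cL/R^2\le\frac14$. If the exponent of $K_4$ is large enough, then $\cL\le1/K_4$ implies $R\le\min\{R_0,1/(4K')\}$. Thus \eqref{eq:R} holds, and the last term of the inequality in \eqref{eq:key} is at most $\chi^2/2$. Hence
\[
\cL\le\chi^2\le2I+2K'M\sigma\cL^\alpha .
\]
Under (O), $I\le\eps_\pi$. Under (E), $I\le K\sigma\cL^{1/4-1/8}=K\sigma\cL^\alpha$. The lemma follows in both cases. \qed

\section{Routing Collapse: Proof of Proposition~\ref{prop:collapse}}

Here $n$ and $\delta$ are fixed and $\Delta\to\infty$. Put $\gamma:=\delta/(3n^2)$, so that $\gamma\Theta=400$, and let $\beta_i:=\theta_i-\Theta$.

\emph{The start.} For large $\Delta$, each of the following fails with probability at most $\delta/3$: the initial experts are pairwise at least $3\gamma$ apart; all $|\theta^{(0)}_i|\le\Theta/2$; and all $|\mu^{(0)}_i|\le3\Delta/4$. For the first, each pair fails with probability at most $3\gamma/\sqrt\pi$. The other two follow from Chebyshev's inequality. Assume that all three hold.

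Let $k$ be the index of the largest initial expert, and put $b:=\gamma-\beta^{(0)}_k\ge\Theta/2$. We show by induction that, for $\eta t\le e^{\Delta^2/100}$,
\begin{equation}\label{eq:inv}
|\mu_k|\le\Delta,\qquad-b\le\beta_k\le1,\qquad-2\Theta\le\beta_i\le-b-\gamma\quad(i\ne k),
\end{equation}
and that $\pi_k\ge1/n$. At time $0$, each inequality in \eqref{eq:inv} holds with slack at least $\gamma$.

\emph{One component takes the data.} Suppose the claim holds up to time $t$. At the working point, $\E[\vp_k/p]\le n$, by \eqref{eq:gap} under (O) and by $\pi_k\ge1/n$ under (E). Except with probability $4e^{-\Delta^2/32}$, we have $\Delta/4\le|x|\le\Delta$ and $|\epsilon|\le\Delta/4$. On this event, for $i\ne k$,
\[
r_i^2-r_k^2=x^2(\beta_k-\beta_i)\Big(\frac{2\epsilon}x-\beta_i-\beta_k\Big)\ge\frac{\Delta^2}{16}\,\gamma\,(b-3)\ge6\Delta^2 .
\]
Since $(x-\mu_k)^2\le4\Delta^2$, this gives $\vp_i\le e^{-\Delta^2}\vp_k$, wherever $\mu_i$ lies. Hence
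\[
\E\psi_i\le4e^{-\Delta^2/32}+ne^{-\Delta^2}\qquad(i\ne k).
\]
So $\bar\pi_k=1-o(1)$, and under either rule $\pi^{(t+1)}_k\ge\bar\pi_k/(1+\eps_\pi)\ge0.95$.

By Cauchy--Schwarz, up to errors of size at most $\eta e^{-\Delta^2/70}$, the step is
\[
\mu_k\mapsto(1-\eta)\mu_k,\qquad\beta_k\mapsto\big(1-\eta(1+\Delta^2/4)\big)\beta_k,\qquad\beta_i\mapsto\beta_i\quad(i\ne k).
\]
Both factors lie in $[0,1]$. Without the errors, these maps keep \eqref{eq:inv} true with slack $\gamma$. The accumulated error is at most $e^{\Delta^2/100-\Delta^2/70}=o(1)$, which closes the induction.

\emph{The loss.} At each time $t\ge1$ in this range, one of the half-lines $\{\pm x\ge\Delta/4\}$ is at distance at least $\Delta/4$ from $\mu_k$. It has probability $\frac12-o(1)$ under $p_*$ and at most $0.05+o(1)$ under $p$. The total variation distance is therefore at least $0.4$, and Pinsker's inequality gives $\cL^{(t)}\ge0.32>1/4$. \qed

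\end{document}
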